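# A Faster Linear Rate for Convex Constrained Lipschitz Equations That Are Uniformly Monotone at the Solution, with Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $F(x)=0$, $x\in\Omega$, where $F$ is $L$-Lipschitz on $\mathbb R^n$ and $\langle F(x),x-x_*\rangle\ge c\|x-x_*\|^2$ for a solution $x_*$. Under stronger hypotheses, Abubakar, Kumam and Awwal proved $\liminf\|F(x_k)\|=0$ for a Dai–Liao projection method. We show that a different method, which uses one evaluation per iteration and needs neither $L$ nor $c$, has error $O(e^{-\eta k/(\kappa+2)})$. Here $\kappa=L/c$, $\eta=2\varphi^{-5/2}\approx0.6006$ and $\varphi$ is the golden ratio. The largest earlier constant per evaluation that we know is $1/2$. Under our hypotheses, as $\kappa\to\infty$, the constant $\eta$ is exactly optimal among stationary linear multistep methods of any memory, and in high dimension no deterministic method exceeds $2/3$. These lower bounds are not claimed for the smaller class of uniformly monotone maps.

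**Keywords:** Nonlinear equations; Monotone equations; Projection method; Linear convergence; Evaluation complexity

**2020 Mathematics Subject Classification:** 65H10; 90C30; 90C56; 90C60

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be accessible only through its values. We seek a solution of

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many derivative-free methods for (1.1) build on the hyperplane projection of Solodov and Svaiter [17]. Abubakar, Kumam and Awwal [1] combined it with a Dai–Liao direction. Their Theorem 4.4 gives $\liminf\|F(x_k)\|=0$, with no rate, when $F$ is $L$-Lipschitz and uniformly monotone with modulus $c$. Later work obtained convergence of related methods without Lipschitz continuity [5, 6].

Under the hypotheses of [1], the order of the best dimension-free rate is known. With $\kappa=L/c$, the error after $k$ evaluations behaves like $e^{-\Theta(k/\kappa)}$ (see [2]). What remains is the constant. Say that a method has *exponent* $\theta$ if, in every dimension, its error after $k$ evaluations is $O(e^{-(\theta-o(1))k/\kappa})$, where $o(1)$ refers to $\kappa\to\infty$.

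The largest exponent we know in the literature is $1/2$. Kotsalis, Lan and Li [8] reach it by operator extrapolation, assuming uniform monotonicity only at the solution. Yoon and Ryu [20] reach it by an anchored extragradient method. For affine maps, Beckermann, Goreinov and Tyrtyshnikov [3] give the sharp asymptotic factor $2\sin(\beta/(4-2\beta/\pi))$ for Krylov methods, where $\cos\beta=1/\kappa$. This corresponds to the exponent $4/(3\sqrt3)\approx0.77$.

We assume Lipschitz continuity and uniform monotonicity at the solution (Assumption B below), and prove three results.

1. A method that needs neither $L$ nor $c$ has exponent $\eta=2\varphi^{-5/2}\approx0.6006$ (Theorem 4.3). This covers the setting of [1]. It lowers the leading term of the evaluation count from $2\kappa\log(1/\varepsilon)$ to about $1.665\,\kappa\log(1/\varepsilon)$.
2. No deterministic method has a dimension-free guarantee with exponent above $2/3$ (Theorem 5.2). Thus this class is strictly harder than its affine members.
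3. No stationary linear multistep method, allowed arbitrary starting points, has exponent above $\eta$ (Theorem 5.4).

The form of our iteration is not new. It is the generalized optimistic step of Mokhtari, Ozdaglar and Pattathil [12], which extends Popov's method [14] (see also [10]). We add a nonincreasing step rule of the kind used by Yang and Liu [19]. Our coefficients lie on the boundary of the stability region found for bilinear games by Zhang and Yu [22]. Our contribution is the nonlinear analysis at these coefficients and the two lower bounds.

The use of weighted quadratic inequalities and their multipliers follows [9, 21], and complex analysis was used to bound stationary methods on quadratics in [18]. Theorem 5.2 uses a resisting oracle in the sense of Nemirovski and Yudin [13]. Its main obstacle is that pairwise inequalities need not guarantee an interpolating map [16]. Stronger conditions based on one-point extensions were studied in [15]. We use conditions indexed by the response matrices of electrical networks (see [11] for such matrices).

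Section 2 lists the tools and hypotheses, and Section 3 states the method. Section 4 proves its rate, and Section 5 proves the lower bounds.

## 2 Preliminaries

We write $P_\Omega$ for the Euclidean projection onto $\Omega$, which is nonexpansive. Logarithms are natural.

**Proposition 2.1** (Kirszbraun [7]). *A nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

The next statement is a form of Fan's minimax theorem [4].

**Proposition 2.2.** *Let $\Psi$ be a convex family of continuous functions on $\mathbb R^m$, one of which tends to $-\infty$ at infinity. Suppose that for all $p,p'$ and $t\in[0,1]$ there is $p''$ with $\psi(p'')\ge t\psi(p)+(1-t)\psi(p')$ for every $\psi\in\Psi$. If $\sup\psi\ge0$ for every $\psi\in\Psi$, then all members of $\Psi$ are nonnegative at a common point.*

*Proof.* By compactness it suffices to treat finitely many members $\psi_1,\dots,\psi_r$, including the one that tends to $-\infty$. Then $\min_j\psi_j$ attains its maximum $v$. The set of vectors lying below $(\psi_j(p))_j$ for some $p$ is convex and misses $(v,\infty)^r$. Separation gives a convex combination of the $\psi_j$ that is bounded above by $v$. Hence $v\ge0$. □

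The hypotheses of [1] are the following.

**Assumption A.** Problem (1.1) has a solution, $F$ is $L$-Lipschitz on $\mathbb R^n$, and for some $c>0$ we have $\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

We need the last inequality only when $y$ is the solution.

**Assumption B.**

(i) $F$ is $L$-Lipschitz on $\mathbb R^n$.

(ii) There are $x_*\in\Omega$ and $c>0$ such that $F(x_*)=0$ and

$$\langle F(x),x-x_*\rangle\ge c\|x-x_*\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

Under either assumption, $x_*$ is the only zero of $F$, and $\kappa=L/c\ge1$. The function $x(2+\sin(3\log|x|))$ on $\mathbb R$ satisfies Assumption B and is not monotone.

## 3 Proposed Algorithm

Let $\varphi=(1+\sqrt5)/2$ and

$$b=\varphi^{-3/2}\approx0.4859,\qquad \eta=2\varphi^{-5/2}\approx0.6006,\qquad a=\eta+b\approx1.0864 .$$

Since $b^2=\sqrt5-2$, these numbers satisfy

$$\eta=b+b^3,\qquad ab=1-2b^2. \tag{3.1}$$

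**Algorithm 3.1.**

**Step 0.** Choose $x_0\in\Omega$ and $L_0\in(0,L]$. Put $u_0=z_0=x_0$ and $k=0$.

**Step 1.** Evaluate $F(z_k)$. If $k\ge1$, put

$$L_k=\max\left\{L_{k-1},\frac{\|F(z_k)-F(z_{k-1})\|}{\|z_k-z_{k-1}\|}\right\},\qquad\text{with } 0/0=0 .$$

**Step 2.** Put $f_k=F(z_k)/L_k$ and

$$u_{k+1}=u_k-\eta f_k,\qquad z_{k+1}=u_{k+1}-bf_k .$$

**Step 3.** Put $x_{k+1}=P_\Omega(u_{k+1})$, increase $k$ by one, and return to Step 1.

Any nonzero difference quotient of $F$ is a valid $L_0$, so $L$ need not be known. As in [1], the iterates $x_k$ are feasible, while the trial points $z_k$ may leave $\Omega$. If $L_0=L$, then for $k\ge1$ the trial points obey the stationary recursion

$$z_{k+1}=z_k-\frac{\eta}{L}F(z_k)-\frac bL\big(F(z_k)-F(z_{k-1})\big). \tag{3.2}$$

## 4 Global convergence analysis

Assumption B holds throughout this section, and $C$ denotes absolute constants. Translate so that $x_*=0$. Set $\mu=1/\kappa$, $f_{-1}=0$, $u_{-1}=u_0$, and

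$$U_k=\|u_k\|^2,\quad \Phi_k=\|f_k\|^2,\quad D_k=\|f_k-f_{k-1}\|^2,\quad E_k=U_k+U_{k-1}+U_{k-2}.$$

The sequence $L_k$ is nondecreasing and bounded by $L$. Hence $\varepsilon_k=1-L_{k-1}/L_k$ lies in $[0,1)$ and tends to zero.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ such that, for $k\ge1$, we have $E_{k+1}\le C_0E_k$ and*

$$D_k\le abD_{k-1}+\eta(a\Phi_{k-1}-b\Phi_{k-2})+C\varepsilon_kE_k, \tag{4.1}$$

$$U_{k+1}-U_k+2\mu\,(aU_k-bU_{k-1}+\eta ab\,\Phi_{k-1})\le\eta\,(bD_k+b^3\Phi_k-b\Phi_{k-1}). \tag{4.2}$$

*Proof.* For any vectors $p,q$,

$$\|ap-bq\|^2=\eta\,(a\|p\|^2-b\|q\|^2)+ab\|p-q\|^2. \tag{4.3}$$

Since $\eta f_j=u_j-u_{j+1}$, we have $\Phi_{k-1}+\Phi_{k-2}\le CE_k$. Moreover $z_{k-1}-z_k=af_{k-1}-bf_{k-2}$ and

$$f_k-f_{k-1}=\frac{F(z_k)-F(z_{k-1})}{L_k}-\varepsilon_kf_{k-1}.$$

By Step 1, $\|f_k-f_{k-1}\|\le\|af_{k-1}-bf_{k-2}\|+\varepsilon_k\|f_{k-1}\|$. Squaring and using (4.3) proves (4.1). The same estimate gives $\Phi_k\le CE_k$, and therefore $E_{k+1}\le C_0E_k$.

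Next, $u_k=z_k+bf_{k-1}$, and (2.1) gives $\langle f_k,z_k\rangle\ge\mu\|z_k\|^2$. Thus

$$U_{k+1}-U_k\le-2\mu\eta\|z_k\|^2+\eta b(D_k-\Phi_k-\Phi_{k-1})+\eta^2\Phi_k .$$

Applying (4.3) to $\eta z_k=au_k-bu_{k-1}$ gives $\eta\|z_k\|^2=aU_k-bU_{k-1}+\eta ab\Phi_{k-1}$. Together with (3.1), this proves (4.2). □

Define

$$\omega_0=\frac1{2C_0},\qquad \omega_1=1+\frac{2\eta}{\kappa+1},\qquad S_k(\omega)=\sum_{j\ge0}\omega^jE_{k+j},\qquad \bar\varepsilon_k=\sup_{j\ge k}\varepsilon_j .$$

**Lemma 4.2.** *There is an absolute constant $C_1\ge1$ with the following property. If $k\ge1$, $\omega\in[\omega_0,\omega_1]$ and $S_k(\omega)<\infty$, then*

$$S_k(\omega)\le C_1\kappa^2\big(E_k+\bar\varepsilon_kS_k(\omega)\big).$$

*Proof.* Let $R=E_k+\bar\varepsilon_kS_k(\omega)$ and $U=\sum_{j\ge0}\omega^jU_{k+j}$, and define $\Phi$ and $D$ in the same way. All these sums are finite. Multiply (4.1) and (4.2) at index $k+j$ by $\omega^j$ and sum over $j$. The boundary terms are at most $CE_k$, so

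$$(1-ab\omega)D\le\eta\omega(a-b\omega)\Phi+CR,$$

$$\big[\omega^{-1}-1+2\mu(a-b\omega)\big]U+2\mu\eta ab\omega\Phi\le\eta\big[bD+(b^3-b\omega)\Phi\big]+CR .$$

Since $\omega\le1+\eta$, we have $1-ab\omega>0.15$. By (3.1),

$$b\eta\omega(a-b\omega)+(b^3-b\omega)(1-ab\omega)=b^3(1-\omega)^2 .$$

Eliminating $D$ therefore gives

$$\big[\omega^{-1}-1+2\mu(a-b\omega)\big]U+\eta b\left[2\mu a\omega-\frac{b^2(1-\omega)^2}{1-ab\omega}\right]\Phi\le CR. \tag{4.4}$$

*Case I: $\omega\le1$.* From $\eta f_j=u_j-u_{j+1}$ we get $\eta^2\Phi\le4U/\omega$. Also $1-\omega\le1-ab\omega$. Hence the negative $\Phi$ term in (4.4) has size at most $(4b^3/\eta)(\omega^{-1}-1)U$. As $4b^3<\eta$, the left side of (4.4) is at least $2\mu\eta U$.

*Case II: $\omega=1+t$ with $0\le t\le t_1=2\eta/(\kappa+1)$.* Here $t\le\eta$ and $t\le2\eta\mu$, so

$$\frac{b^2t^2}{1-ab\omega}\le\frac{2\mu b^2\eta^2}{0.15}<2\mu a .$$

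The coefficient of $\Phi$ is thus positive. The coefficient of $U$ equals

$$\frac\mu\omega\big(2\eta-\kappa t+2b^3t-2bt^2\big)\ge\frac\mu\omega\,t_1(1-2bt_1)\ge\frac1{C\kappa^2},$$

because $2b\eta<0.6$.

In both cases $U\le C\kappa^2R$. Finally, $S_k(\omega)\le C(U+E_k)$. □

**Theorem 4.3.** *Suppose that Assumption B holds, as it does under Assumption A. Then there is $M<\infty$, depending on the problem and the initial data, such that Algorithm 3.1 satisfies*

$$\frac{\|F(x_k)\|}{L}\le\|x_k-x_*\|\le M\exp\left(-\frac{\eta k}{\kappa+2}\right)\qquad\text{for all }k\ge0. \tag{4.5}$$

*If $L_0=L$, one can take $M=C\kappa\|x_0-x_*\|$ with an absolute constant $C$.*

*Proof.* Let $K=2C_1\kappa^2$, and choose $k_0\ge1$ with $\bar\varepsilon_{k_0}\le1/K$. Suppose $\omega\in[\omega_0,\omega_1]$ and $S_{k_0}(\omega)<\infty$. By Lemma 4.2, $S_k(\omega)\le KE_k$ for all $k\ge k_0$. Therefore

$$\omega S_{k+1}(\omega)=S_k(\omega)-E_k\le(1-1/K)S_k(\omega).$$

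It follows that $E_k=O\big((1-1/K)^k\omega^{-k}\big)$, so the series $S_{k_0}$ also converges at $\omega(1+1/K)$.

By Lemma 4.1 the series converges at $\omega_0$. After finitely many applications of the previous paragraph, it converges at $\omega_1$. Consequently

$$E_k\le K\omega_1^{-(k-k_0)}E_{k_0}\qquad(k\ge k_0).$$

Now $\|x_k-x_*\|^2\le U_k\le E_k$. The inequality $\log(1+t)\ge2t/(2+t)$ gives $\frac12\log\omega_1\ge\eta/(\kappa+2)$, which proves (4.5).

If $L_0=L$, all $\varepsilon_k$ vanish. We may then take $k_0=1$, and $E_1\le C\|x_0-x_*\|^2$. □

The proof uses the recurrences only from some index onward. Setting $u_k=z_k+bF(z_{k-1})/L$, it therefore gives the same rate for (3.2) from any two starting points.

## 5 Lower bounds

In this section $\Omega=\mathbb R^n$. Only the ratio $\kappa$ matters, since $F$ can be rescaled.

### 5.1 Arbitrary deterministic methods

A *network* has finitely many nodes, node weights $\gamma_j>0$ and edge weights $\lambda_{jl}\ge0$. The nodes $0,\dots,t$ are its *terminals*. Let $\Lambda$ be its Laplacian, so that $v^T\Lambda v=\sum_{j<l}\lambda_{jl}(v_j-v_l)^2$, and put $Y=\operatorname{diag}(\gamma)+i\Lambda$.

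Every principal submatrix of $Y$ has positive definite real part and is therefore nonsingular. The *response* $Z$ is the Schur complement of $Y$ on the terminals. It is complex symmetric. Any terminal vector extends uniquely to a vector $v$ with $Yv=0$ off the terminals. On the terminals, $Yv$ equals $Z$ applied to the given vector. Considering $\bar v^TYv$ shows that $\operatorname{Re}Z\succ0$ and $\operatorname{Im}Z\succeq0$.

Let $\mathcal Z_t$ be the set of all responses. It is closed under positive multiples, and also under sums, since networks can be glued along their terminals. Eliminating terminal $t$ by a Schur complement maps $\mathcal Z_t$ into $\mathcal Z_{t-1}$. For $Z\in\mathcal Z_t$ write

$$P=\sum_{j,l}Z_{jl},\qquad X=\sum_jZ_{jt},\qquad d=Z_{tt}.$$

**Lemma 5.1.** *Let $t\ge1$ and $Z\in\mathcal Z_t$. Then $|X-d|\le\operatorname{Im}d$. If $\operatorname{Im}d>0$, then*

$$\operatorname{Re}\frac{X^2}{d}\le\frac23\left(\operatorname{Im}P+\frac{(\operatorname{Re}X)^2}{\operatorname{Im}d}\right). \tag{5.1}$$

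*Proof.* Merging the terminals $0,\dots,t-1$ does not change $P$, $X$ or $d$, so assume $t=1$.

*Step 1: a weighted energy identity.* Extend $(v_0,v_1)$ to $v$ as above, and let $I=Yv$. For every real vector $\ell$,

$$\sum_{j=0}^1\ell_j\operatorname{Im}(\bar v_jI_j)=T+\frac12\sum_j(\Lambda\ell)_j|v_j|^2,\qquad T=\sum_{j<l}\lambda_{jl}\frac{\ell_j+\ell_l}2|v_j-v_l|^2. \tag{5.2}$$

Indeed, both sides equal $\sum_j\ell_j\operatorname{Re}(\bar v_j(\Lambda v)_j)$, summed over all nodes.

Let $h$ minimize $h^T\Lambda h$ subject to $h_0=1$ and $h_1=0$, and let $m\ge0$ be the minimum. By truncation we may take $0\le h_j\le1$. Then $\Lambda h=m(e_0-e_1)$.

Use (5.2) with $\ell=1-h$, $v_1=1$ and $|v_0|=1$. It gives $\operatorname{Im}(d+(X-d)v_0)\ge0$ for all such $v_0$, which proves the first claim.

Next take $\ell=1+19h$. The logarithmic mean is at most the arithmetic mean, so the Cauchy–Schwarz inequality gives

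$$(19m)^2|v_0-v_1|^2=|\ell^T\Lambda v|^2\le T\,\ell^T\Lambda\log\ell=19mT\log20 .$$

Since $\log20<3$, we obtain $T\ge\frac{19m}3|v_0-v_1|^2$. For real $k$, choose $v_0=-\frac16+ik$ and $v_1=v_0+1$. Then $|v_0|^2-|v_1|^2=-\frac23$, so the right side of (5.2) is nonnegative.

*Step 2: a lower bound for $\operatorname{Im}P$.* Rescale so that $d=\delta+i$, where $\delta>0$. Write $X=\alpha+i\beta$, $p=\operatorname{Im}P$ and $\nu=\alpha-\delta$. The first claim gives $\beta\ge0$ and $|\nu|\le1$.

For the last choice of $v$ we have $I_1=Xv_0+d$ and $I_0+I_1=Pv_0+X$. Hence Step 1 yields

$$\left(\tfrac1{36}+k^2\right)(20p-19\beta)-\tfrac72\beta-19k\nu+\tfrac{25}6\ge0 .$$

Take $k=25/(114\nu)$, or let $k\to\infty$ if $\nu=0$. Since $625/361<7/4$,

$$p\ge\left(\tfrac{19}{20}+H(\nu)\right)\beta,\qquad H(\nu)=\frac{6.3\,\nu^2}{\nu^2+7/4}. \tag{5.3}$$

*Step 3: scalar estimates.* Inequality (5.1) is equivalent to

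$$\tfrac13(2-3\delta+2\delta^2)\alpha^2+\delta\beta^2+\tfrac23(1+\delta^2)p\ge2\alpha\beta .$$

Put $s=\sqrt{\delta(2-3\delta+2\delta^2)/3}$. The first two terms sum to at least $2s|\alpha|\beta$, so we may assume $\alpha>0$ and $s<1$. Let

$$R=\frac{3(1-s)}{1+\delta^2}=\frac{3-2\delta}{1+s}\in(0,3].$$

By (5.3), it suffices to show $R\alpha\le\frac{19}{20}+H(\nu)$. This follows by adding the two inequalities

$$R\delta+\frac{R^2}{12}\le\frac{19}{20},\qquad R\nu-\frac{R^2}{12}\le H(\nu). \tag{5.4}$$

For the first, note that $s$ increases with $\delta$ and that $s\ge\delta$ when $\delta\le3/8$. If $\delta\ge3/8$, then $\delta\le\frac32-\frac{11}{16}R$, and so

$$R\delta+\frac{R^2}{12}\le\frac32R-\frac{29}{48}R^2\le\frac{27}{29}<\frac{19}{20}.$$

If $\delta\le3/8$, then $\delta\le(3-R)/(2+R)$. Using $R^3\le3R^2$, we get

$$R\delta+\frac{R^2}{12}\le\frac{36R-7R^2}{12(2+R)}<\frac{19}{20},$$

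because $7R^2-24.6R+22.8$ has negative discriminant.

The second inequality in (5.4) is trivial for $\nu\le0$. For $0\le\nu\le\frac12$ it follows from $H(\nu)\ge3\nu^2$. For $\frac12\le\nu\le1$ its left side is at most $3\nu-\frac34$, and

$$6.3\nu^2-\left(3\nu-\tfrac34\right)\left(\nu^2+\tfrac74\right)=3(1-\nu)\left(\nu-\tfrac23\right)^2+\frac{\nu^2}{20}+\frac\nu{12}-\frac1{48}>0 . \qquad\square$$

A deterministic method may know $L$ and $c$. It chooses each query, and its output, as an arbitrary function of the earlier answers.

**Theorem 5.2.** *Let $\kappa\ge4$ and $n\ge2N+3$. For every deterministic method using at most $N$ evaluations, there is a map $F$ satisfying Assumption B, with $L/c=\kappa$ and $\|x_*\|\le1$, on which the output $\hat x$ satisfies*

$$\|\hat x-x_*\|\ge\left(1-\frac4{3(\kappa-2)}\right)^{N/2}.$$

*Proof.* Put $\mu=1/(\kappa-1)$ and $q=1-\frac{4\mu}{3(1-\mu)}=1-\frac4{3(\kappa-2)}$. We may assume that there are exactly $N$ queries $z_1,\dots,z_N$. Query $z_t$ will receive the answer $g_t+\mu z_t$.

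For data $(z_j,g_j)_{j=0}^t$, a point $x\in\mathbb R^n$ and $Z\in\mathcal Z_t$, define

$$\xi_j=(z_j-x)+i(g_j+\mu x),\qquad Q_Z=\operatorname{Im}\sum_{j,l}Z_{jl}\,\xi_j^T\xi_l .$$

We maintain the following property: there is $x$, depending on $t$, such that

$$\|x\|^2\le1-q^t\qquad\text{and}\qquad Q_Z\ge2\mu q^t\operatorname{Re}P\quad\text{for all }Z\in\mathcal Z_t. \tag{5.5}$$

For $t=0$, take $x=0$ and an auxiliary datum $z_0=g_0$ of norm $\sqrt\mu$. Then $\xi_0^T\xi_0=2i\mu$, so (5.5) holds.

*Step 1: answering a query.* Assume (5.5) at $t-1$, and let $z_t$ be given. For $Z\in\mathcal Z_t$ and $\tau\ge0$ consider

$$\psi(x,g_t)=Q_Z-2\mu q^t\operatorname{Re}P+2\mu\tau(1-q^t-\|x\|^2).$$

These functions form a convex family. The quadratic part of $-\psi$ is

$$\big[2\mu(\operatorname{Re}P+\tau)-(1-\mu^2)\operatorname{Im}P\big]\|x\|^2+2(\operatorname{Re}X+\mu\operatorname{Im}X)\langle x,g_t\rangle+\operatorname{Im}d\,\|g_t\|^2. \tag{5.6}$$

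It is positive definite when $\operatorname{Im}d>0$ and $\tau$ is large.

Let $V$ be the span of $z_0,\dots,z_t,g_0,\dots,g_{t-1}$, and let $x',g'$ be the projections of $x,g_t$ onto $V$. Each $\psi$ is an affine function of $x'$, $g'$ and the Gram matrix $\Gamma$ of $(x,g_t)$. Since $\dim V^\perp\ge2$, these variables range over the convex set $\{\Gamma\succeq\operatorname{Gram}(x',g')\}$. Proposition 2.2 will therefore apply once we show that $\sup\psi\ge0$.

This is clear unless (5.6) is positive semidefinite, so assume that it is. Then $\operatorname{Im}d>0$, since otherwise Lemma 5.1 gives $X=d>0$ and (5.6) is indefinite. From $\operatorname{Im}Z\succeq0$ we have $(\operatorname{Im}X)^2\le\operatorname{Im}P\operatorname{Im}d$. Using this and (5.1),

$$\begin{aligned}2\mu(\operatorname{Re}P+\tau)&\ge(1-\mu^2)\operatorname{Im}P+\frac{(\operatorname{Re}X+\mu\operatorname{Im}X)^2}{\operatorname{Im}d}\\&\ge(1-\mu)\left(\operatorname{Im}P+\frac{(\operatorname{Re}X)^2}{\operatorname{Im}d}\right)\ge\frac32(1-\mu)\operatorname{Re}\frac{X^2}d .\end{aligned}$$

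Let $Z'\in\mathcal Z_{t-1}$ be obtained by eliminating terminal $t$. The sum of its entries is $P'=P-X^2/d$. Hence

$$\operatorname{Re}P'+\tau\ge q(\operatorname{Re}P+\tau).$$

Completing the square gives

$$Q_Z=Q_{Z'}+\operatorname{Im}(d\,\zeta^T\zeta),\qquad \zeta=\xi_t+d^{-1}\sum_{j<t}Z_{tj}\xi_j. \tag{5.7}$$

Take the point $x$ from step $t-1$, and choose $g_t$ so that $\zeta$ is real. Then $Q_Z\ge Q_{Z'}$, and

$$\psi\ge2\mu q^{t-1}\big[\operatorname{Re}P'+\tau-q(\operatorname{Re}P+\tau)\big]\ge0 .$$

By Proposition 2.2, one pair $(x,g_t)$ makes every $\psi$ nonnegative. Taking $\tau=0$ and $\tau\to\infty$ gives (5.5) at $t$.

*Step 2: two possible solutions.* After $N$ queries, choose a unit vector $e$ orthogonal to $x$ and to all the data. Put $x_\pm=x\pm q^{N/2}e$, so that $\|x_\pm\|\le1$. Replacing $x$ by $x_\pm$ adds

$$q^N\big[(1-\mu^2)\operatorname{Im}P-2\mu\operatorname{Re}P\big]$$

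to $Q_Z$. By (5.5), all the $Q_Z$ remain nonnegative. Let $x_*$ be whichever of $x_\pm$ is farther from $\hat x$. Then $\|\hat x-x_*\|\ge q^{N/2}$.

*Step 3: extension to $\mathbb R^n$.* Fix $x=x_*$, and let $z_{N+1},z_{N+2},\dots$ be dense in $\mathbb R^n$. We choose $g_t$ inductively so that $Q_Z\ge0$ for all $Z\in\mathcal Z_t$. Proposition 2.2 allows this: the functions $g_t\mapsto Q_Z$ are concave, those with $\operatorname{Im}d>0$ tend to $-\infty$, and each takes a nonnegative value by (5.7).

Now use networks consisting only of terminals, and let all weights but one tend to zero. This gives

$$\|g_j-g_l\|\le\|z_j-z_l\|,\qquad\langle g_j+\mu x_*,z_j-x_*\rangle\ge0 .$$

So $z_j\mapsto g_j$ extends by continuity to a nonexpansive map $G$. The map $F(z)=G(z)+\mu z$ reproduces all the answers, is $(1+\mu)$-Lipschitz, and satisfies (2.1) with $c=\mu$. Applying (2.1) at $x_*-sF(x_*)$ and letting $s\downarrow0$ gives $F(x_*)=0$. Finally, $(1+\mu)/\mu=\kappa$. □

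### 5.2 Stationary multistep methods

A *stationary linear multistep method* has the form

$$z_{k+1}=\sum_{j=0}^p\big(\alpha_jz_{k-j}-\beta_jF(z_{k-j})\big),\qquad\sum_{j=0}^p\alpha_j=1. \tag{5.8}$$

The memory $p$ and the real coefficients may depend on $L$ and $c$. Recursion (3.2) is an example.

Write $\langle f\rangle=\frac1\pi\int_0^\pi f\,d\theta$. Put $\sigma_j=\sin^2(j\theta/2)$, $\sigma=\sigma_1$ and $\sigma_\infty=1$. Let $\mathcal M$ be the set of sums $\sum_{1\le j\le\infty}\lambda_j\sigma_j$ with nonnegative summable coefficients. Let

$$\theta_0=\arccos(1/\varphi)<\pi/3,\qquad k_0=\frac1{4\sigma(\theta_0)}=\frac{\varphi^2}2 .$$

For $K\ge k_0$ define $W_K=\min\{K,1/(4\sigma)\}-k_0$. This function is nonincreasing on $[0,\pi]$ and vanishes at $\theta_0$.

**Lemma 5.3.** *We have*

$$\lim_{K\to\infty}\ \inf_{m\in\mathcal M}\langle W_K\arctan m\rangle=\tfrac12\tan\theta_0-k_0\theta_0 .$$

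*Proof.* We first show that it suffices to consider $m=\lambda\sigma$ with $\lambda\ge0$. Let $\mathbb E_\lambda$ denote the average on $[\theta_0,\pi]$ with weight $|W_K|/(1+\lambda^2\sigma^2)$. The substitution $u=\cot(\theta/2)$, with $u_0=\cot(\theta_0/2)=\varphi^{3/2}$, gives

$$\int_{\theta_0}^\pi(3\sigma-1)\frac{|W_K|}{\sigma^2}\,d\theta=\frac{u_0^3(10-u_0^2)}{15}>0 .$$

The integrand changes sign once, from negative to positive, and $\sigma^2/(1+\lambda^2\sigma^2)$ is increasing. Hence $\mathbb E_\lambda\sigma\ge1/3$.

Let $0\ne m\in\mathcal M$. By the intermediate value theorem there is $\lambda>0$ with $\mathbb E_\lambda m=\lambda\mathbb E_\lambda\sigma$. Bounding $\arctan$ by its tangent at $\lambda\sigma$ shows that

$$\int_JW_K\arctan m\ge\int_JW_K\arctan(\lambda\sigma) \tag{5.9}$$

for $J=[\theta_0,\pi]$.

We claim (5.9) for $J=[0,\theta_0]$ as well. The function $m$ is a countable convex combination of the functions $t_j\sigma_j$, where $t_j=\lambda\mathbb E_\lambda\sigma/\mathbb E_\lambda\sigma_j$. Here $t_1=\lambda$ and $t_j\ge\lambda/3$. By concavity it suffices to check (5.9) with $\lambda\sigma_j/3$ in place of $m$, for $j\ge2$. The cases $j=2$ and $j=\infty$ follow from $\sigma_\infty\ge\sigma_2\ge3\sigma$ on $[0,\pi/3]$.

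For the other $j$, let $0\le y<x\le\pi/3$. The points of an interval $[0,U]$ within distance $y$ of $\pi\mathbb Z$ have measure at most $\max\{y,3yU/\pi\}$. Taking $U=jx/2$ gives

$$|\{\theta\in[0,x]:\sigma_j\le\sin^2y\}|\le y=|\{\theta\in[0,x]:\sigma_2\le\sin^2y\}| .$$

For $x\le y\le\pi/2$ the comparison of the two measures is trivial. Thus $\int_0^xg(\sigma_j)\ge\int_0^xg(\sigma_2)$ for every increasing $g$. On $[0,\theta_0]$, the weight $W_K$ is a positive mixture of indicators of intervals $[0,x]$. The claim follows from the case $j=2$.

It remains to treat $m=\lambda\sigma$. Write $w=\sqrt{1+i\lambda}=\sec t+i\tan t$ with $0\le t<\pi/2$, and put $\varrho=(w-1)/(w+1)$. Then

$$\log(1+i\lambda\sigma)=2\sum_{j\ge1}\frac{\varrho^j}j(1-\cos j\theta).$$

Using $\langle(1-\cos j\theta)/(4\sigma)\rangle=j/2$ and taking imaginary parts, we get

$$\langle\arctan\lambda\sigma\rangle=t,\qquad\left\langle\frac{\arctan\lambda\sigma}{4\sigma}\right\rangle=\frac{\tan t}2 .$$

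The functions $\lambda\mapsto\langle W_K\arctan\lambda\sigma\rangle$ are continuous on the compact interval $[0,\infty]$. As $K\to\infty$ they increase to $\frac12\tan t-k_0t$. Their minima therefore converge to the minimum of this limit, which is attained at $t=\theta_0$. □

**Theorem 5.4.** *For every $\eta'>\eta$ there is $\kappa_0$ with the following property. If $\kappa=L/c\ge\kappa_0$, then for every method (5.8) there are a dimension $n$, a map satisfying Assumption B with constants $L$ and $c$, and starting points $z_0,\dots,z_p$ such that*

$$\|z_k-x_*\|\ge e^{-\eta'k/\kappa}\qquad\text{for all }k\ge0 .$$

*Proof.* Rescale so that $c=\mu$ and $L=1+4\epsilon$, where $\epsilon=\mu^{1/4}$. Put $r=e^{-\eta'/\kappa}$ and

$$A(\zeta)=\zeta^{p+1}-\sum_j\alpha_j\zeta^{p-j},\qquad B(\zeta)=\sum_j\beta_j\zeta^{p-j}.$$

Suppose the conclusion fails for some method. Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform over methods.

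*Step 1: linear maps.* Let $\Delta=\{w\in\mathbb C:|w|\le1,\ \operatorname{Re}w\ge\mu\}$. For $w\in\Delta$, the map $z\mapsto wz$ on $\mathbb C$ satisfies Assumption B. So $A+wB$ has no zero in $|\zeta|\ge r$, since otherwise $z_k=\zeta^k$ would be the required trajectory.

As $A(1)=0$, Rouché's theorem now gives a point $\zeta_1$ on the circle $|\zeta|=r$ with $|A(\zeta_1)|\le\mu|B(\zeta_1)|$. Necessarily $B(\zeta_1)\ne0$.

*Step 2: nonlinear maps.* On this circle put

$$M_0=-\operatorname{Re}(A\bar B)-\mu|B|^2,\qquad M_1=|B|^2-|A|^2,\qquad M_2=\epsilon^2|B|^2-|A|^2 .$$

We claim that no finitely supported probability measure gives a positive integral to all of the functions

$$M_0,\quad M_1,\quad M_2,\quad|1-\zeta^j|^2M_1\quad(j\ge1). \tag{5.10}$$

Suppose one does. Regard its complex $L^2$ space as a real Euclidean space, and put $z_k=\zeta^kB/\|B\|$ and $f_k=-\zeta^kA/\|B\|$. These vectors satisfy (5.8) with $f_k$ in place of $F(z_k)$. Moreover

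$$\|z_k\|=r^k,\quad\|f_k-f_l\|\le\|z_k-z_l\|,\quad\|f_k\|\le\epsilon\|z_k\|,\quad\langle f_k,z_k\rangle\ge\mu\|z_k\|^2 .$$

Extend $z_k\mapsto f_k$ by Proposition 2.1, and project the value at $x$ onto the ball of radius $\epsilon\|x\|$ about $0$. The resulting map is $(1+\epsilon)$-Lipschitz. For $x\ne0$, then apply the half-space projection

$$f\mapsto f+\big(\mu-\langle f,x\rangle/\|x\|^2\big)_+\,x .$$

This operation is nonexpansive in $f$, and its local Lipschitz constant in $x$ is at most $\mu+2\|f\|/\|x\|\le3\epsilon$. With $F(0)=0$ we obtain a $(1+4\epsilon)$-Lipschitz map $F$ that satisfies (2.1) and $F(z_k)=f_k$. This contradicts our supposition and proves the claim.

The family (5.10) is compact in the uniform norm, because $|1-\zeta^j|^2\to1$ uniformly. Each finitely supported probability measure defines a continuous function on this family. Separate the convex set of these functions from the open cone of positive functions. We obtain

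$$2tM_0+mM_1+\tau M_2\le0\qquad\text{at every }\zeta=re^{i\theta},$$

where $m=\lambda_\infty+\sum_j\lambda_j|1-\zeta^j|^2$. The coefficients $t,\tau,\lambda_j$ are nonnegative, summable and not all zero.

Evaluation at $\zeta_1$ shows that $t>0$. After normalizing $t=1$, it also gives $\tau\le4\mu/(\epsilon^2-\mu^2)=o(1)$. Put

$$\mu'=\mu+\tau/2,\qquad m'=m+\tau,\qquad M_0'=-\operatorname{Re}(A\bar B)-\mu'|B|^2 .$$

Since $M_2\ge M_1-|B|^2$,

$$2M_0'+m'M_1\le0. \tag{5.11}$$

Also $m'\in\mathcal M$, because $|1-\zeta^j|^2=(1-r^j)^2+4r^j\sigma_j$.

*Step 3: a harmonic function.* Let $w=e^{i\gamma}$ with $\gamma=\arccos\mu'$. For $y$ off the chord $[\bar w,w]\subset\Delta$, define

$$\vartheta(y)=\pi-\operatorname{Arg}\frac{y-w}{y-\bar w}\in(0,2\pi).$$

For real $y<\mu'$ this equals $2\arctan((\mu'-y)/\sin\gamma)$. Hence $\vartheta(\mu)=o(1)$ and $\vartheta(0)-\vartheta(\mu)\le2\mu/\sin\gamma$. The set $\{\vartheta\le\vartheta(\mu)\}$ lies between the chord and the circular arc through $w,\mu,\bar w$, so it is contained in $\Delta$.

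By Step 1, $-A/B$ avoids $\Delta$ on $|\zeta|\ge r$. Thus $\Theta=\vartheta(-A/B)$ is harmonic there, including at infinity, and is invariant under conjugation. It satisfies

$$\Theta\ge\vartheta(\mu),\qquad\Theta(\infty)=\pi,\qquad\Theta(1)=\vartheta(0).$$

On $\zeta=re^{i\theta}$, the mean value and Poisson formulas give $\langle\Theta\rangle=\pi$ and

$$\left\langle\frac{\Theta-\vartheta(\mu)}{|1-re^{i\theta}|^2}\right\rangle=\frac{\vartheta(0)-\vartheta(\mu)}{1-r^2}\le\frac1{\eta'}+o(1).$$

The integrand is nonnegative, so we may truncate the kernel at a fixed level $K$. The truncated kernel converges uniformly to $W_K+k_0$. Therefore

$$\pi k_0+\langle W_K\Theta\rangle\le1/\eta'+o(1). \tag{5.12}$$

*Step 4: the contradiction.* The number

$$(A+wB)\overline{(A+\bar wB)}=-M_1-2wM_0'$$

has argument $\pi-\Theta$. Its product with $1-m'\bar w$ has imaginary part $-\sin\gamma\,(2M_0'+m'M_1)$, which is nonnegative by (5.11). With $\chi=\arg(1-m'\bar w)\in[0,\pi)$, this means $\chi\le\Theta\le\chi+\pi$.

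Since $w\to i$, we have $\chi=\arctan m'+o(1)$ uniformly. Use the lower bound for $\Theta$ on $[0,\theta_0]$ and the upper bound on $[\theta_0,\pi]$. This gives

$$\pi k_0+\langle W_K\Theta\rangle\ge k_0\theta_0+\tfrac12\cot(\theta_0/2)+\langle W_K\arctan m'\rangle-o(1).$$

Now

$$\tfrac12\big(\tan\theta_0+\cot(\theta_0/2)\big)=\tfrac12(\varphi^{1/2}+\varphi^{3/2})=1/\eta>1/\eta'.$$

By Lemma 5.3 we can fix $K$ so that the lower bound above is at least $\frac12(1/\eta+1/\eta')-o(1)$. For large $\kappa$ this contradicts (5.12). □

## 6 Conclusions

Under Assumption B, which is weaker than the hypotheses of [1], Algorithm 3.1 converges linearly with exponent $2\varphi^{-5/2}$ and needs no problem constants. On this class, that exponent is optimal among the methods (5.8). It is also at least nine tenths of the best dimension-free exponent of any deterministic method.

Two questions remain open. Under Assumption B, we locate the optimal dimension-free exponent over all deterministic methods only in $[2\varphi^{-5/2},2/3]$. Under Assumption A our lower bounds do not apply, since the hard maps need not be monotone, and the known interval is $[2\varphi^{-5/2},4/(3\sqrt3)]$. We claim no rate for the Dai–Liao iteration itself, and we report no numerical experiments.
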